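# Finding a causal ordering when the disturbances have dependent variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniqueness of the causal ordering in a linear acyclic model is studied without assuming that the disturbances are independent. Each disturbance is the sum of an independent term with an arbitrary distribution and a normal term multiplied by a random scale. The scales are independent of these terms but may depend on one another in any way. Within this class, which contains the models with independent disturbances, the causal ordering is unique if and only if every two consecutive variables are joined by a nonzero coefficient and have disturbances that are not jointly elliptical. When uniqueness fails, all causal orderings are determined. No moments, densities, faithfulness or genericity are assumed. The proof rests on an extension of the Darmois–Skitovich theorem.

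*Key words:* Causal ordering, independent component analysis, variance dependence, identifiability, Darmois–Skitovich theorem

## 1 Introduction

When variables can only be observed, their causal order must be read from their joint distribution. Shimizu et al. (2006a) showed how to do this in a linear model with independent non-normal disturbances. Independent component analysis (ICA) gives the coefficient matrix up to the order and scale of its rows, and their Theorem 1 yields a unique ordering provided that all coefficients are nonzero. Shimizu et al. (2006b) identified the model without this proviso. One normal disturbance can be tolerated (see Forré, 2026, Corollary 7.32), and Hoyer et al. (2008) described what remains identifiable when there are several.

These results require independence, which often fails because the sizes of the disturbances rise and fall together (Hyvärinen, Hoyer and Inki, 2001; Montiel Olea, Plagborg-Møller and Qian, 2022). Methods that assume independence can then return a wrong ordering even from infinite data (Mesters et al., 2026).

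The difficulty is already visible with two variables:

$$\text{Model 1:}\quad x_1=\xi_1,\qquad x_2=b_{21}x_1+\xi_2, \tag{1}$$
$$\text{Model 2:}\quad x_2=\eta_2,\qquad x_1=b_{12}x_2+\eta_1. \tag{2}$$

If $\xi_1,\xi_2$ are independent normal variables multiplied by one common random scale, then Model 2 holds with disturbances of the same kind. Thus non-normality no longer decides the direction. The distribution here is elliptical, and one may ask whether this is the only way in which dependent scales can hide the direction.

Two lines of work bear on the question. The first obtains identification from non-proportional variances. It uses known regimes (Pham and Cardoso, 2001; Rigobon, 2003), temporal dependence (Hyvärinen and Hurri, 2004; Lewis, 2021) or a mixture of two normal distributions (Lanne and Lütkepohl, 2010). The second, which is closest to this paper, replaces independence by restrictions on higher moments (Mesters and Zwiernik, 2024; Ribot, Seigal and Zwiernik, 2025). In particular, Mesters et al. (2026) identify a causal ordering under mean independence. That line permits more kinds of dependence than we do, but it needs higher moments and genericity conditions.

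We consider disturbances $\xi_j=e_j+\sigma_j\nu_j$. The $e_j$ are independent with arbitrary distributions, the $\nu_j$ are independent standard normal variables, and the vector of scales $\sigma_j$ is independent of both and has an arbitrary joint distribution. We prove that, within this class, ICA is identifiable exactly when no two disturbances are jointly elliptical (Theorem 2). From this we obtain all causal orderings, and a necessary and sufficient condition for uniqueness, for every value of the coefficients (Theorem 3). Only the distribution of a single observation is used. Setting $\sigma_j=0$ recovers the identifiability results of Shimizu et al. (2006a,b).

## 2 Brief review of ICA and of analytic characteristic functions

Suppose that $\boldsymbol\xi$ and $R\boldsymbol\xi$ both have independent non-constant components, with $R$ invertible. The Darmois–Skitovich theorem implies that two components of $\boldsymbol\xi$ which enter the same row of $R$ are normal (Kagan, Linnik and Rao, 1973; Comon, 1994). This is the statement that we extend.

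We take symmetrization and the elimination of terms by differentiation from its classical proof. The use of growth bounds for entire characteristic functions goes back to Cramér and Linnik (see Linnik and Ostrovskii, 1977). Besides Hadamard's factorization theorem, we need five known facts.

**(F1)** Suppose that the characteristic function $f$ of $X$ agrees near zero with a function holomorphic in $|t|<\rho$. Then $E(e^{yX})<\infty$ for $|y|<\rho$, and $f$ is holomorphic in the strip $|\mathrm{Im}\,t|<\rho$. There $|f(x+iy)|\le f(iy)$, and $\log f(iy)$ is convex. If $X$ is a sum of independent variables, these conclusions hold for each summand (Lukacs, 1970, Chapters 7 and 8).

**(F2)** If a sum of two independent variables is normal, both are normal (Cramér's theorem; Lukacs, 1970, Chapter 8). Throughout, constants count as normal variables.

**(F3)** Let $\mu$ be a finite positive measure, and suppose that $M(\zeta)=\int e^{\zeta y}\mu(dy)$ converges on an open real interval. A finite endpoint of its interval of convergence is a singular point of $M$ (Widder, 1941, Chapter II).

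**(F4)** Let $h$ be holomorphic on $|z|\le 2R$, with $h(0)\ne0$ and $|h|\le e^{N}|h(0)|$. Then $h$ has at most $N/\log 2$ zeros in $|z|\le R$, and
$$\frac1R\int_{-R}^{R}\bigl|\log|h(x)/h(0)|\bigr|\,dx\le CN$$
for an absolute constant $C$. These are consequences of the Jensen and Poisson–Jensen formulas.

**(F5)** Let $\mu\neq0$ in (F3) have compact support, whose convex hull has length $\ell$. Then the zeros $\zeta$ of $M$ satisfy $\sum|\mathrm{Re}(1/\zeta)|<\infty$, and their number in $|\zeta|\le R$ is $\ell R/\pi+o(R)$ (Titchmarsh, 1926; Levin, 1996, Lectures 16 and 17). In particular,
$$\sum_{|\zeta|\le R}|\zeta|^{-1}=(\ell/\pi+o(1))\log R.$$

Zeros are always counted with multiplicity. The letter $C$ denotes constants that may change from line to line.

## 3 Finding a causal order between two variables

In this section we define the class of disturbances, reduce the comparison of two models to a rotation, and determine when a rotation is possible.

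### 3.1 Definition of the disturbance class

A random $n$-vector $\boldsymbol\xi$ belongs to the class $\mathcal D$ if none of its components is constant and it has the distribution of

$$\xi_j=e_j+\sigma_j\nu_j,\qquad j=1,\dots,n. \tag{3}$$

Here $e_1,\dots,e_n,\nu_1,\dots,\nu_n$ and the vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ are mutually independent, the $\nu_j$ are standard normal, and $\sigma_j\ge0$. The class is closed under shifts, permutations and nonzero rescalings of the components. It would not change if the $\nu_j$ were allowed to be Student, Laplace or symmetric stable variables, since these are normal scale mixtures.

When $e_j$ is normal, put $V_j=\sigma_j^2+\mathrm{Var}(e_j)$. We call two distinct indices $i,j$ *tied* if $e_i$ and $e_j$ are normal and $V_i=aV_j$ almost surely for some constant $a>0$. This partitions the indices into *tie classes*, an untied index forming a class by itself.

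A pair is *elliptical* if it is an invertible affine image of a rotation-invariant random vector. Theorem 2 will show that $i,j$ are tied exactly when $(\xi_i,\xi_j)$ is elliptical. Ties therefore do not depend on the choice of representation (3).

Let $\boldsymbol\xi^\circ$ be an independent copy of $\boldsymbol\xi$. The characteristic function of $\boldsymbol\xi-\boldsymbol\xi^\circ$ is

$$F(\boldsymbol t)=L(t_1^2,\dots,t_n^2)\prod_j f_j(t_j),\qquad L(\boldsymbol\lambda)=E\exp\Bigl(-\sum_j\lambda_jv_j\Bigr), \tag{4}$$

where $f_j(t)=|E(e^{ite_j})|^2$ and $v_j=\{\sigma_j^2+(\sigma_j^\circ)^2\}/2$. The function $L$ is holomorphic and bounded by one where all $\mathrm{Re}\,\lambda_j>0$. Since the $v_j$ are bounded on an event of positive probability,

$$\exp\Bigl\{-C\Bigl(1+\sum_j\lambda_j\Bigr)\Bigr\}\le L(\boldsymbol\lambda)\le1\qquad\text{when all }\lambda_j\ge0. \tag{5}$$

The first lemma combines reflection invariance, used at the level of moments by Mesters and Zwiernik (2024), with the compactness argument of Billingsley (1966).

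**Lemma 1** *Let $\boldsymbol\xi\in\mathcal D$. No nonzero linear form in $\boldsymbol\xi-\boldsymbol\xi^\circ$ vanishes almost surely. If $\boldsymbol\eta=R\boldsymbol\xi\in\mathcal D$ with $R$ invertible, then the components of $\boldsymbol\xi$ and $\boldsymbol\eta$ can be rescaled so that $R$ is orthogonal.*

**Proof** By (4), the distribution of $\boldsymbol\xi-\boldsymbol\xi^\circ$ is invariant under a sign change of any one component. If a linear form involving component $j$ vanished, changing that sign and subtracting would give $\xi_j=\xi_j^\circ$ almost surely. Then $\xi_j$ would be constant.

The group of invertible matrices preserving this distribution is bounded. Otherwise it would contain $G_k$ with $\|G_k\|\to\infty$ and $G_k/\|G_k\|\to G\ne0$, and then $G(\boldsymbol\xi-\boldsymbol\xi^\circ)=0$ almost surely. Its closure is therefore a compact group and preserves an inner product.

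The group contains the sign changes in the coordinates of $\boldsymbol\xi$ and those in the coordinates of $\boldsymbol\eta$. Hence both coordinate bases are orthogonal for this inner product. Rescaling makes both orthonormal. ∎

### 3.2 Zeros of a characteristic function

**Lemma 2** *Let $f$ be an even entire characteristic function with $\log f(iR)=O(R^3)$ and with $O(R^2)$ zeros in $|z|\le R$.*

*(a) There are real numbers $K(R)=O(\log R)$, $R\ge2$, such that*

$$\log|f(t)|\le-K(R)\,\mathrm{Re}(t^2)+CR^2\qquad(|t|\le2R), \tag{6}$$

$$\frac1R\int_{-R}^R\bigl|\log|f(t)|+K(R)t^2\bigr|\,dt\le CR^2. \tag{7}$$

*If $f$ has no zeros, then $f(t)=e^{-kt^2}$ for some $k\ge0$.*

*(b) If the zeros satisfy $\sum|\mathrm{Im}(z^{-2})|<\infty$, then $\sum_{|z|\le R}|z|^{-2}=o(\log R)$.*

**Proof** (a) By (F1), $f(\sqrt\lambda)$ is an entire function of $\lambda$ of order at most $3/2$. Hadamard's theorem gives
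$$f(t)=e^{-kt^2}{\prod}'(1-t^2/z^2)\,e^{t^2/z^2},$$
where the prime means that one zero is taken from each pair $\pm z$. This proves the statement about $f$ without zeros.

Put $K(R)=k-\sum'_{|z|\le4R}z^{-2}$. It is real because $f$ is real on the real axis, and it is $O(\log R)$ by the bound on the number of zeros. For $|t|\le2R$,
$$\log\bigl|f(t)e^{K(R)t^2}\bigr|\le\sum_{|z|\le4R}\log\Bigl(1+\frac{4R^2}{|z|^2}\Bigr)+CR^4\sum_{|z|>4R}|z|^{-4}.$$
Summing over dyadic annuli bounds the right side by $CR^2$. This is (6), and (F4) gives (7).

(b) The function $m(y)=\log f(iy)$ is even, convex and nonnegative. By (6), $m(y)\le Cy^2\log y$ for $y\ge2$. Hence $0\le m'(y)\le m(2y)/y\le Cy\log y$ there.

Call a zero *steep* if $|\mathrm{Re}\,z|\le|\mathrm{Im}\,z|$. We count the steep zeros with $Y\le\mathrm{Im}\,z<2Y$, where $Y=2^p$ and $p\ge1$.

Let $0<\rho\le Y$, and let $N(y)$ be the number of zeros in $|z-iy|\le\rho/2$. Jensen's formula on the circle of radius $\rho$, together with (F1), gives
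$$N(y)\log2\le\frac1{2\pi}\int_0^{2\pi}m(y+\rho\sin\phi)\,d\phi-m(y)\le\frac{m(y+\rho)+m(y-\rho)}2-m(y).$$
Integrating over $0\le y\le3Y$, we obtain
$$\log 2\int_0^{3Y}N(y)\,dy\le\frac12\int_0^\rho\{m(3Y+h)-m(3Y-h)\}\,dh\le C\rho^2Yp.$$
Each zero under consideration with $|\mathrm{Re}\,z|\le\rho/4$ contributes at least $\rho/2$ to the integral of $N$. There are thus at most $C\rho Yp$ of these.

Each of the others has $|\mathrm{Im}(z^{-2})|\ge\rho/(128Y^3)$. Their number is at most $128\,\varepsilon_pY^3/\rho$, where $\varepsilon_p$ is the sum of $|\mathrm{Im}(z^{-2})|$ over all zeros with $Y\le\mathrm{Im}\,z<2Y$.

Take $\rho=\delta Y/p$ with $0<\delta<1$. The steep zeros in this range then contribute at most $C\delta+Cp\varepsilon_p/\delta$ to $\sum|z|^{-2}$. Since $\sum\varepsilon_p<\infty$, Kronecker's lemma gives $\sum_{p\le q}p\varepsilon_p=o(q)$. As $\delta$ is arbitrary and $f$ is even, all steep zeros in $|z|\le R$ together contribute $o(\log R)$.

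It remains to treat the zeros that are not steep. For these, $\mathrm{Re}(z^{-2})>0$. From $m(R)\ge0$ and (6) we get $K(R)\ge-C$, that is,
$$\sum_{|z|\le4R}\mathrm{Re}(z^{-2})\le C.$$
Hence the sum of $\mathrm{Re}(z^{-2})$ over the non-steep zeros in $|z|\le R$ is $o(\log R)$. The imaginary parts are absolutely summable, and (b) follows. ∎

### 3.3 Rotations of two disturbances

**Theorem 1** *Let $c=\cos\theta$ and $s=\sin\theta$ be nonzero. If $(\xi_1,\xi_2)$ and $(c\xi_1+s\xi_2,\,-s\xi_1+c\xi_2)$ both belong to $\mathcal D$, then $e_1$ and $e_2$ are normal and $V_1=V_2$ almost surely.*

**Proof** Put $u_1=ct_1+st_2$ and $u_2=-st_1+ct_2$. Applying (4) to both vectors gives, for all real $t_1,t_2$,

$$F(t_1,t_2)=f_1(t_1)f_2(t_2)L(t_1^2,t_2^2)=g_1(u_1)g_2(u_2)\tilde L(u_1^2,u_2^2). \tag{8}$$

Exchanging the two sides, or the two indices, only replaces $\theta$ by $-\theta$. The words "by symmetry" refer to these exchanges.

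*Step 1: the functions $f_j,g_j$ are entire and are positive on the real axis.*

The component of $\{F>0\}$ containing the origin is a product of two intervals in the $t$-coordinates, and also in the $u$-coordinates. No $t$-axis is parallel to a $u$-axis, so this component is the whole plane. We may take logarithms, and (5) gives

$$\sum_j\log f_j(t_j)-\sum_j\log g_j(u_j)=\log\frac{\tilde L(u_1^2,u_2^2)}{L(t_1^2,t_2^2)}=O(1+t_1^2+t_2^2). \tag{9}$$

The middle expression is real analytic away from the four axes. Differentiate (9), in the sense of distributions, once along each of the three directions that keep $t_1$, $t_2$ and $u_2$ fixed. On the left, only a nonzero multiple of $(\log g_1)'''(u_1)$ remains. Thus $g_1$ is real analytic away from zero, and by symmetry so are the other three functions.

For real $T\ne0$, consider
$$\frac{F(t,T)}{F(0,T)}=f_1(t)\,\frac{L(t^2,T^2)}{L(0,T^2)}.$$
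As a function of $t$, this is a product of two characteristic functions, the second being that of a normal scale mixture. The last expression in (8) shows that the product is analytic at $t=0$. By (F1) and symmetry, all four functions are holomorphic in some strip $|\mathrm{Im}\,t|<\rho$.

Put $\kappa=2/\min(|c|,|s|)$ and $q=\max(|c|,|s|)<1$. If $T\ge\kappa R$ and $t$ is complex with $|t|<\sqrt2R$, then at the point $(t,T)$ we have
$$\mathrm{Re}(u_j^2)>0,\qquad|\mathrm{Im}\,u_j|\le q|t|\qquad(j=1,2).$$
For large $T$, the last expression in (8) is therefore holomorphic in $|t|<\rho/q$. By (F1) and symmetry, $\rho$ can be replaced by $\rho/q$. Repetition shows that all four functions are entire.

Fact (F1) also applies to the factor $L(t^2,T^2)$, which is thus holomorphic in $|t|<\sqrt2R$. We conclude that

$$f_1(t)f_2(T)L(t^2,T^2)=g_1(u_1)g_2(u_2)\tilde L(u_1^2,u_2^2)\qquad(|t|\le R,\ T\ge\kappa R), \tag{10}$$

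where every factor is holomorphic in $t$ and $|\tilde L|\le1$.

*Step 2: growth and number of zeros.*

Suppose that a locally bounded function $\Phi\ge0$ satisfies

$$\Phi(R)\le\Phi(|c|R)+\Phi(|s|R)+CR^3\qquad(R\ge1). \tag{11}$$

Then $\Phi(R)=O(R^3)$ by induction over scales, because $|c|^3+|s|^3<1$.

First let $\Phi(R)$ be the maximum of all $|\log f_j|$ and $|\log g_j|$ on $[-R,R]$. Restricting (9) to the four axes gives (11). In particular, $f_2(T)\ge e^{-CT^3}$ for $T\ge1$.

Next put $t=iR$ and $T=\kappa R$ in (10). Using $L(-R^2,T^2)\ge L(0,T^2)$, (5) and (F1), we find
$$\log f_1(iR)\le\log g_1(icR)+\log g_2(isR)+CR^3.$$
By symmetry, the largest of the four numbers $\log f_j(iR),\log g_j(iR)$ satisfies (11), and so is $O(R^3)$.

Now choose $T\in[2\kappa R,3\kappa R]$ so that $g_1(u_1)g_2(u_2)\ne0$ at every point $(z,T)$ with $f_1(z)=0$. Only countably many $T$ are excluded. By (10), each zero of $f_1$ in $|t|\le R$ is a zero of at least the same multiplicity of $h(t)=\tilde L(u_1^2,u_2^2)$. We have $|h|\le1$ on $|t|\le2R$, and $h(0)\ge e^{-CR^2}$ for $R\geq1$. By (F4), $f_1$ has $O(R^2)$ zeros in $|t|\le R$.

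Lemma 2 therefore applies to all four functions. Write $K_j(R)$ for the numbers attached to $f_j$, and $\tilde K_j(R)$ for those attached to $g_j$. By (7) and (9), the absolute value of the quadratic form
$$K_1t_1^2+K_2t_2^2-\tilde K_1u_1^2-\tilde K_2u_2^2$$
has mean $O(R^2)$ over the real disc of radius $R$. Its coefficients are thus bounded in $R$. The coefficient of $t_1t_2$ is $-2cs(\tilde K_1-\tilde K_2)$. With symmetry, this gives

$$K_1(R)-K_2(R)=O(1),\qquad\tilde K_1(R)-\tilde K_2(R)=O(1). \tag{12}$$

*Step 3: restriction to a circle.*

The functions $f_1(t_1)f_2(t_2)$ and $g_1(u_1)g_2(u_2)$ have at most countably many common zeros in $\mathbb C^2$, since each is the intersection of two non-parallel lines from countable families. Choose $r>0$ so that no common zero satisfies $t_1^2+t_2^2=2r$. Define
$$P(\zeta)=f_1\bigl(\sqrt{r(1+\zeta)}\bigr)\,f_2\bigl(\sqrt{r(1-\zeta)}\bigr),$$
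$$M(\zeta)=L\bigl(r(1+\zeta),r(1-\zeta)\bigr)=\int e^{\zeta y}\mu(dy).$$
Here $\mu$ is the distribution of $r(v_2-v_1)$ weighted by the positive factor $e^{-r(v_1+v_2)}$. The integral converges for $-1\le\zeta\le1$. Define $\tilde P,\tilde M,\tilde\mu$ in the same way from $g_1,g_2,\tilde L$.

The functions $P,\tilde P$ are entire because the $f_j,g_j$ are even. They are positive on the real axis because the $f_j,g_j$ are positive on both the real and imaginary axes. By (6) with $R^2=4+r(1+|\zeta|)$, and by (12),

$$\log|P(\zeta)|\le C(1+|\zeta|),\qquad\log|\tilde P(\zeta)|\le C(1+|\zeta|). \tag{13}$$

Put $\psi=2\theta$, so that $\sin\psi\ne0$. Substituting $(t_1,t_2)=\sqrt{2r}\,(\cos\frac w2,\sin\frac w2)$ in (8) gives

$$(PM)(\cos w)=(\tilde P\tilde M)(\cos(w-\psi)) \tag{14}$$

for real $w$. By the choice of $r$, the factors $P(\cos w)$ and $\tilde P(\cos(w-\psi))$ have no common complex zero.

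*Step 4: the measures $\mu,\tilde\mu$ have compact support.*

Write $\gamma=|\cos\psi|<1$. A real $x$ with $|x|\ge1$ equals $\cos w$ for some $w$ on $i\mathbb R$ or $\pi+i\mathbb R$. For such $w$,

$$\mathrm{Re}\cos(w-\psi)=x\cos\psi,\qquad|\cos(w-\psi)|\le|x|. \tag{15}$$

Suppose that $M$ and $\tilde M$ converge on $(-\rho,\rho)$, where $\rho\ge1$. By (15), the right side of (14) is holomorphic near those $w$ on the two lines for which $|x|<\rho/\gamma$. (If $\gamma=0$, this bound is infinite.)

By (14), the right side is even about $w=0$ and about $w=\pi$, so near these points it is a holomorphic function of $\cos w$. Elsewhere on the two lines the cosine is locally invertible. Since $P$ has no real zeros, $M$ continues analytically along $(-\rho/\gamma,\rho/\gamma)$, and by (F3) it converges there. By symmetry and repetition, $M$ and $\tilde M$ are entire. Hence (14) holds for all complex $w$.

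From (13)–(15),
$$\log M(x)\le\log\tilde M(x\cos\psi)+C|x|+|\log P(x)|\qquad(|x|\ge1).$$
Moreover, $\int_{-R}^R|\log P(x)|\,dx=O(R^2)$ by (13) and (F4). The same holds with the two sides exchanged. Put
$$J(R)=R^{-2}\int_{-R}^R\{\log^+M(x)+\log^+\tilde M(x)\}\,dx.$$
For $R\ge1$ we obtain $J(R)\le\gamma J(\gamma R)+C$, the first term being absent if $\gamma=0$. Thus $J$ is bounded on $[1,\infty)$.

If $\mu$ or $\tilde\mu$ has mass outside $[-a,a]$, then the logarithm of its transform is at least $a|x|-C$ on a half-line, and $\liminf_{R\to\infty}J(R)\ge a/2$. Both supports are therefore bounded.

*Step 5: comparison of zeros.*

Every $\zeta\notin[-1,1]$ equals $\cos w$ with $\mathrm{Im}\,w>0$, and $w$ is unique modulo $2\pi$. Put $\omega_\pm(\zeta)=\cos(w\mp\psi)$. These are mutually inverse conformal maps of $\mathbb C\setminus[-1,1]$ onto itself. Applying (14) at $w$ and at $-w$, and expanding at infinity, we get

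$$PM=(\tilde P\tilde M)\circ\omega_\pm,\qquad\frac1{\omega_\pm(\zeta)}=\frac{e^{\mp i\psi}}\zeta+O(|\zeta|^{-3}). \tag{16}$$

None of $P,M,\tilde P,\tilde M$ has a real zero. All four are of exponential type, so the error in (16) is summable over their zeros.

Let $\zeta$ be a zero of $\tilde P$. By the choice of $r$, $P$ does not vanish at $\omega_\pm(\zeta)$. Hence each of these points is a zero of $M$ of at least the same multiplicity. By (F5) and (16),
$$\sum_{\tilde P(\zeta)=0}\bigl|\mathrm{Re}(e^{\mp i\psi}/\zeta)\bigr|<\infty$$
for both signs. Since $\sin\psi\ne0$, subtraction gives $\sum_{\tilde P(\zeta)=0}|\mathrm{Im}(1/\zeta)|<\infty$.

The zeros of $\tilde P$ are the numbers $z^2/r-1$ with $g_1(z)=0$ and $1-z^2/r$ with $g_2(z)=0$. For these, $1/\zeta=\pm rz^{-2}+O(|z|^{-4})$. So Lemma 2(b) applies to $g_1$ and $g_2$, and yields

$$\sum_{\tilde P(\zeta)=0,\ |\zeta|\le R}|\zeta|^{-1}=o(\log R). \tag{17}$$

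Conversely, $\omega_+$ sends the zeros of $M$ to zeros of $\tilde P\tilde M$. Divide them, respecting multiplicity, into those assigned to $\tilde P$ and those assigned to $\tilde M$.

- By (17), the first group contributes $o(\log R)$ to $\sum_{|\zeta|\le R}|\zeta|^{-1}$.
- Over the second group, both $|\mathrm{Re}(1/\zeta)|$ and $|\mathrm{Re}(e^{-i\psi}/\zeta)|$ are summable, by (F5) for $M$ and for $\tilde M$. Hence $|\zeta|^{-1}$ is summable over this group.

The last formula in (F5) now forces $\ell=0$. Thus $\mu$ is a point mass, and $v_2-v_1$ is almost surely constant.

It follows that $M$ has no zeros. Then $\tilde P$ has none, so $g_1,g_2$ have none. By symmetry, $\tilde\mu$ is a point mass and $f_1,f_2$ have no zeros. By Lemma 2(a), all four functions are normal characteristic functions. Write $f_j(t)=e^{-k_jt^2}$. By (F2), $e_j$ is normal with variance $k_j$.

Finally, (14) says that $\alpha\cos w-\tilde\alpha\cos(w-\psi)$ is constant in $w$, where $\alpha=r(v_2+k_2-v_1-k_1)$ and $\tilde\alpha$ is the corresponding constant for the other side. Since $\sin\psi\ne0$, we have $\alpha=0$. This means that the sum of two independent copies of $V_2-V_1$ is zero almost surely. Hence $V_1=V_2$. ∎

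Positive definiteness of the $f_j$ is essential here. If $\beta$ is uniform on $(0,1)$ and $(v_1,v_2)=(-\log\beta,-\log(1-\beta))$, then
$$L(\lambda_1,\lambda_2)=\frac{\Gamma(1+\lambda_1)\Gamma(1+\lambda_2)}{\Gamma(2+\lambda_1+\lambda_2)}.$$
With $f_j(t)=1/\Gamma(1+t^2)$, the product in (8) is invariant under all rotations. These $f_j$ are even, entire and positive on the real axis, but they are not characteristic functions.

## 4 Finding a causal ordering between more than two variables

### 4.1 Definition of a causal ordering and of the data model

We call a permutation $i(1),\dots,i(n)$ a *causal ordering* of $\boldsymbol x$ if there are real coefficients, possibly zero, such that

$$x_{i(j)}=\sum_{k<j}\beta_{i(j),i(k)}x_{i(k)}+\eta_{i(j)}\quad(j=1,\dots,n),\qquad\boldsymbol\eta\in\mathcal D. \tag{18}$$

This is a property of the distribution of $\boldsymbol x$. A matrix is *triangular for the permutation* if its $(k,l)$ entry is zero whenever $l$ comes after $k$.

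We assume that a causal ordering exists, and label the variables so that $1,\dots,n$ is one. The data model is then

$$W\boldsymbol x=\boldsymbol\xi,\qquad W=I_n-B,\qquad\boldsymbol\xi\in\mathcal D, \tag{19}$$

with $B=(b_{ij})$ strictly lower triangular.

### 4.2 Identifiability of the demixing matrix

The next result does not use acyclicity.

**Theorem 2** *Let $\boldsymbol\xi\in\mathcal D$.*

*(a) If $R$ is invertible and $R\boldsymbol\xi\in\mathcal D$, then the nonzero entries of each row of $R$ lie in a single tie class.*

*(b) Two indices $i\ne j$ are tied if and only if $(\xi_i,\xi_j)$ is elliptical.*

*(c) Every invertible $R$ with $R\boldsymbol\xi\in\mathcal D$ is a scaled permutation matrix if and only if no pair $(\xi_i,\xi_j)$ is elliptical.*

**Proof** (a) Put $\boldsymbol\eta=R\boldsymbol\xi$. Rescaling does not change ties, so by Lemma 1 we may assume that $R=(r_{kj})$ is orthogonal.

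Suppose that row $k$ has at least two nonzero entries, and let $c=r_{ki}$ be one of them. Put $s=\sqrt{1-c^2}>0$ and
$$\xi_*=s^{-1}\sum_{j\ne i}r_{kj}\xi_j,\qquad\eta_*=-s^{-1}\sum_{l\ne k}r_{li}\eta_l.$$
Then $\eta_k=c\xi_i+s\xi_*$. Since $\xi_i=\sum_lr_{li}\eta_l$, we also have $\eta_*=-s\xi_i+c\xi_*$.

The pair $(\xi_i,\xi_*)$ belongs to $\mathcal D$. Its second component is non-constant by Lemma 1, with independent term $s^{-1}\sum_{j\ne i}r_{kj}e_j$ and squared scale $s^{-2}\sum_{j\ne i}r_{kj}^2\sigma_j^2$. Likewise $(\eta_k,\eta_*)\in\mathcal D$.

By Theorem 1, $e_i$ is normal. This holds for every $i$ with $r_{ki}\ne0$. The second conclusion of Theorem 1 then reads
$$(1-r_{ki}^2)V_i=\sum_{j\ne i}r_{kj}^2V_j,\qquad\text{that is,}\qquad V_i=\sum_jr_{kj}^2V_j,$$
where the sums run over the nonzero entries. The last expression does not depend on $i$. All these indices are therefore tied.

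(b) If $V_i=aV_j$, then $(\xi_i,\sqrt a\,\xi_j)$ is a shift of a rotation-invariant normal scale mixture.

Conversely, suppose that $(\xi_i,\xi_j)^T$ is a shift of $G\boldsymbol y$, with $G$ invertible and $\boldsymbol y$ rotation invariant. For every rotation $O$, the matrix $GOG^{-1}$ preserves the distribution of the pair up to a shift, and so maps the pair into $\mathcal D$. For a small nontrivial rotation, this matrix is close to the identity and is not diagonal. One of its rows has two nonzero entries, and (a) applies.

(c) If there are no ties, use (a). If $i,j$ are tied, rescale so that $V_i=V_j$ and rotate these two components. The distribution of $\boldsymbol\xi$ changes only by a shift. ∎

### 4.3 Identifiability of the causal ordering

For a set $S$ of indices, let $I_S$ be the diagonal matrix with ones on $S$ and zeros elsewhere. For each tie class $S$, define
$$\Pi_S=W^{-1}I_SW.$$

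**Theorem 3** *Assume the model (19).*

*(a) A permutation is a causal ordering if and only if all the matrices $\Pi_S$ are triangular for it.*

*(b) The causal ordering is unique if and only if, for every $j=1,\dots,n-1$,*

$$b_{j+1,j}\ne0\quad\text{and}\quad(\xi_j,\xi_{j+1})\text{ is not elliptical}. \tag{20}$$

*(c) If $\xi_j$ forms an elliptical pair with no other disturbance, then the coefficients in the equation for $x_j$ are the same in every representation (18). If there are no elliptical pairs, then $B$ is determined by the distribution of $\boldsymbol x$.*

**Proof** (a) Write a representation (18) as $\tilde W\boldsymbol x=\boldsymbol\eta$, where $\tilde W$ has unit diagonal and is triangular for the given permutation. Apply Theorem 2(a) to $R=\tilde WW^{-1}$. Let $\tilde S$ be the set of rows of $R$ supported in the class $S$. Then $RI_S=I_{\tilde S}R$, so

$$\Pi_S=\tilde W^{-1}I_{\tilde S}\tilde W. \tag{21}$$

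The right side is triangular for the permutation.

For the converse, rescale the rows of $W$ so that the $V_j$ are equal within each class of two or more indices. This does not change $\Pi_S$. Give the space of row vectors the inner product in which the rescaled rows are orthonormal. Then $\boldsymbol y\mapsto\boldsymbol y\Pi_S$ is the orthogonal projection onto the span of the rows in $S$.

Let $H_k$ be the space of row vectors supported on $i(1),\dots,i(k)$. If all $\Pi_S$ are triangular for the permutation, then each $H_k$ is invariant under these projections. So is the line $H_k\cap H_{k-1}^\perp$. Since the projections sum to the identity, this line lies in the range of one of them. Choose a unit vector $\boldsymbol y_k$ on it.

The $\boldsymbol y_k$ form an orthonormal basis. Up to their order, the variables $\boldsymbol y_k\boldsymbol x$ are therefore obtained from the rescaled disturbances by an orthogonal transformation within each class. For a class of one index, this is at most a sign change. For a larger class, the disturbances are, given $\boldsymbol\sigma$, independent of the others and normal with a fixed mean and a scalar covariance matrix. The transformation changes only that mean.

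Thus $(\boldsymbol y_1\boldsymbol x,\dots,\boldsymbol y_n\boldsymbol x)\in\mathcal D$. Since $\boldsymbol y_k\in H_k\setminus H_{k-1}$, dividing $\boldsymbol y_k$ by its entry at $i(k)$ gives (18).

(b) Each $\Pi_S$ is lower triangular, and direct multiplication gives
$$(\Pi_S)_{j+1,j}=b_{j+1,j}\{1_S(j)-1_S(j+1)\}.$$
By Theorem 2(b), this entry is nonzero for some $S$ exactly when (20) holds at $j$.

If (20) holds for all $j$, then (a) forces $j$ to precede $j+1$ for all $j$. If it fails at some $j$, exchange $j$ and $j+1$. No other pair changes its relative order, so (a) shows that the result is a second causal ordering.

(c) Take $S=\{j\}$. The diagonal of $\Pi_S$ is that of $I_{\{j\}}$, and by (21) it is also that of $I_{\tilde S}$. Hence $\tilde S=\{j\}$. Row $j$ of $\Pi_S$ then equals both row $j$ of $W$ and row $j$ of $\tilde W$. ∎

### 4.4 Examples

First let $\boldsymbol\sigma=0$. Two indices are tied exactly when both disturbances are normal. Theorem 3 then contains the results of Shimizu et al. (2006a,b), and it shows that their conclusions persist when the competing models may have dependent variances. In the general case, tie classes play the role that the normal disturbances play in Hoyer et al. (2008).

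Next take Model 1 with $b_{21}=1$. Let $e_1,e_2$ have a common symmetric distribution, and let $(\sigma_1,\sigma_2)$ be exchangeable with $P(\sigma_1\ne\sigma_2)>0$. With $b_{12}=1/2$, the disturbances of Model 2 are
$$\eta_2=\xi_1+\xi_2,\qquad\eta_1=(\xi_1-\xi_2)/2.$$
The distributions of $(\xi_1,\xi_2)$ and $(\eta_1,\eta_2)$ are both invariant under separate sign changes. Whenever means exist, the disturbances are therefore mean independent in both models, and mean independence cannot decide the direction.

However, the indices are not tied. If $V_1=aV_2$, exchangeability would give $a=1$ and hence $\sigma_1=\sigma_2$. By Theorem 3, only Model 1 has disturbances in $\mathcal D$.

This example also shows that the $\nu_j$ in (3) cannot be allowed arbitrary symmetric distributions. Both pairs can be written as their absolute values multiplied by independent random signs, so in that wider class both orderings would be causal.

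## 5 Finding the ordering from a sample

Let $\mathcal P_\pi$ be the set of distributions for which the permutation $\pi$ is a causal ordering. Let $\hat P_N$ be the empirical distribution of $N$ independent observations, and let $d$ be the Prokhorov distance. Choose $\hat\pi_N$ to minimize $d(\hat P_N,\mathcal P_\pi)$.

**Corollary 1** *Under (19), with probability one $\hat\pi_N$ is a causal ordering for all sufficiently large $N$. If (20) holds for every $j$, it is eventually the ordering $1,\dots,n$.*

**Proof** The empirical distribution converges almost surely, and there are finitely many permutations. It is therefore enough to show that if $\boldsymbol x_k$ converges in distribution to $\boldsymbol x$ and each $\boldsymbol x_k$ has the causal ordering $\pi$, then so does $\boldsymbol x$.

Write $W_k\boldsymbol x_k=\boldsymbol\eta_k\in\mathcal D$, where $W_k$ has unit diagonal and is triangular for $\pi$. The matrix $I_n-2W_k^{-1}I_{\{j\}}W_k$ preserves the distribution of $\boldsymbol x_k-\boldsymbol x_k^\circ$. These matrices are bounded in $k$, since otherwise a normalized limit would annihilate $\boldsymbol x-\boldsymbol x^\circ$, contrary to Lemma 1. Row $j$ of $W_k^{-1}I_{\{j\}}W_k$ is row $j$ of $W_k$. Hence a subsequence of $W_k$ converges to a matrix $\tilde W$ of the same form, and along it $\boldsymbol\eta_k$ converges in distribution to $\tilde W\boldsymbol x$.

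In (3), symmetry of $\sigma_j\nu_j$ gives $P(|e_j|>a)\le2P(|\xi_j|>a)$. The independent terms of $\boldsymbol\eta_k$ are therefore tight, and so are its scales. A further subsequence gives a representation (3) of $\tilde W\boldsymbol x$, whose components are non-constant by Lemma 1. Thus $\pi$ is a causal ordering of $\boldsymbol x$. The last assertion follows from Theorem 3(b). ∎

## 6 Discussion

For disturbances of the form (3), elliptical pairs take the place that normal pairs have under independence. A unique causal ordering needs only the $n-1$ conditions (20), and each of them is necessary. The dependence between the scales need not be modeled, and no regimes or time structure need be observed.

The result has limits. The structural equations are linear, and the scales must be independent of the $e_j$ and $\nu_j$, which excludes a scale driven by earlier observed variables. Corollary 1 gives consistency only. We have not obtained a rate of convergence or an efficient algorithm.
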